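\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\sas}{\text{S}\alpha\text{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\title{Ratios of block maxima detect all the detectable long memory\\ of stationary symmetric stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

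\begin{abstract}
Bhattacharya and Roy used a ratio of two block maxima to test whether a stationary symmetric $\alpha$-stable random field is generated by a conservative action. They proved consistency for alternatives whose maxima grow at a regularly varying, polynomially reduced rate. We give a necessary and sufficient condition for their statistic to vanish, for arbitrary blocks, and an error bound for its limit law. We then determine every class of alternatives against which some consistent test exists, and show that a ratio of block maxima always provides one. No test is consistent against all mixing alternatives.
\end{abstract}

\noindent\emph{Keywords:} Long range dependence; stable random field; conservative action; block maxima; consistent test.

\noindent\emph{Mathematics Subject Classification:} Primary 60G52, 60G60, 62M07; Secondary 37A40, 60G70.

\section{Introduction and Preliminaries}

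Fix $0<\alpha<2$ and $d\ge1$. Let $\X=\{X(\bt):\bt\in\Z^d\}$ be a stationary \emph{symmetric $\alpha$-stable} ($\sas$) random field. That is, its law is shift invariant and all finite linear combinations of its values are $\sas$. We write $\sigma$ for the scale parameter of $X(\mathbf 0)$, and $\Theta$ for the set of (laws of) such fields with $\sigma>0$.

By \cite{Ros95,Ros00}, each $\X\in\Theta$ can be represented as
\[
X(\bt)=\int_E f_\bt\,d\Lambda,\qquad f_\bt=c_\bt\Big(\frac{d\,m\circ\phi_\bt}{dm}\Big)^{1/\alpha}f\circ\phi_\bt .
\]
Here $\Lambda$ is an $\sas$ random measure with control measure $m$, $f\in L^\alpha(E,m)$, $\{\phi_\bt\}$ is a nonsingular $\Z^d$-action, $\{c_\bt\}$ is a $\pm1$-valued cocycle, and the supports of the $f_\bt$ cover $E$. The Hopf decomposition of the action splits $\X$ into a sum of independent fields $\X^{\mathcal C}$ and $\X^{\mathcal D}$. The first is generated by a conservative action. The second is a mixed moving average,
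\begin{equation}\label{mma}
X^{\mathcal D}(\bt)=\int_{W\times\Z^d}h(v,\bs+\bt)\,\Lambda(dv,d\bs),
\end{equation}
where the control measure is a $\sigma$-finite measure on $W$ times counting measure, and $h\in L^\alpha$; see \cite[Corollary 3.4]{RS08}. Following \cite{Sam04,RS08}, the field is said to have \emph{long memory} when $\X^{\mathcal D}=0$. Let $\Theta_1$ be the set of these fields and $\Theta_0=\Theta\setminus\Theta_1$.

The two classes differ in the growth of their maxima. For a finite set $A\subset\Z^d$ put
\[
M(A)=\max_{\bt\in A}|X(\bt)|,\qquad g_A=\max_{\bt\in A}|f_\bt|^\alpha,\qquad B(A)=\Big(\int_E g_A\,dm\Big)^{1/\alpha}.
\]
The number $B(A)$ depends only on the law of $\X$. Let $Q_n=\{-n,\dots,n\}^d$, $N_n=(2n+1)^d$, $M_n=M(Q_n)$, $B_n=B(Q_n)$ and
\begin{equation}\label{theta}
\theta_n=\theta_n(\X)=\frac{B_n^\alpha}{\sigma^\alpha N_n}\in[N_n^{-1},1].
\end{equation}
This sequence is nonincreasing (Lemma \ref{mono} below), and we call its limit $\theta$. Proposition 4.1 of \cite{RS08} gives
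\begin{equation}\label{dich}
\X\in\Theta_1\quad\Longleftrightarrow\quad\theta=0 .
\end{equation}
We also recall from \cite[Theorem 4.3]{RS08} that, for $\X\in\Theta_1$,
\begin{equation}\label{tight}
\{M_n/B_n\}\text{ is tight if }\alpha<1,\text{ or if }B_n\ge cn^{\epsilon}\text{ for some }c,\epsilon>0 .
\end{equation}

Bhattacharya and Roy \cite{BR18} posed the problem of testing
\[
H_0:\X\in\Theta_0\qquad\text{against}\qquad H_1:\X\in\Theta_1,
\]
with $\alpha$ known. Their statistic is the ratio of the normalized maxima over $Q_n$ and over a distant block of radius $[n^\varrho]$, where $0<\varrho<1$. Their Theorem 2.1 states that the two maxima have independent Fr\'echet limits under $H_0$. Their Theorem 2.2 states that the ratio tends to zero in probability if
\begin{equation}\label{BRcond}
\{M_n/d_n\}\text{ and }\{d_n/M_n\}\text{ are tight},\qquad d_n=n^{d/\alpha-\eta}L(n),
\end{equation}
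where $d_n$ is increasing, $0<\eta\le d/\alpha$ and $L$ is slowly varying. To our knowledge these are the strongest results available for this problem. Condition \eqref{BRcond} excludes every alternative with $\theta_n=n^{-o(1)}$, as well as alternatives whose maxima grow irregularly. One is therefore led to ask: \emph{which classes of long memory fields can be detected at all, and can some other statistic detect more than a ratio of block maxima?}

We answer both questions. A class of alternatives can be detected if and only if its sequences $\theta_n$ tend to zero at a common rate, however slow. In that case a ratio test detects it, provided the second block is small enough.

The existence of consistent tests has long been studied through closed sets of laws and their countable unions. See \cite{LS60,DP94,Erm14} for independent observations and \cite{Nob06,Rya12} for ergodic processes. We borrow this point of view. The criteria in those papers do not settle the present problem, in which one observes a single realization of a possibly nonergodic field. The sources of our other techniques are indicated where they are used.

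The plan of the paper is the following. Section \ref{s:test} defines the tests and states the results. Section \ref{s:ex} gives examples, including mixing alternatives against which the test of \cite{BR18} is inconsistent. The three theorems are proved in Section \ref{s:proofs}. Throughout, $C$ denotes a finite constant that depends only on $\alpha$ and $d$ and may change from line to line, while $C_\alpha=(\int_0^\infty x^{-\alpha}\sin x\,dx)^{-1}$ is the stable tail constant.

\section{Large Sample Tests Based on Block Maxima}\label{s:test}

For each $n$ choose an integer $\ell=\ell_n\in[1,n]$ and a point $\bs_n\in\Z^d$, and define
\[
U_n=N_n^{-1/\alpha}M_n,\qquad V_n=N_\ell^{-1/\alpha}M(\bs_n+Q_\ell),\qquad T_n=U_n/V_n .
\]
We call $\{\ell_n\}$ \emph{admissible} if $\ell_n\to\infty$ and $\ell_n/n\to0$. The points $\bs_n$ are arbitrary. In particular $\bs_n=\mathbf 0$ is allowed, and then only the observations in $Q_n$ are used. The statistic of \cite{BR18} has $\ell_n=[n^\varrho]$ and $\bs_n=(2n+\ell_n,0,\dots,0)$.

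Put
\[
\kappa_n=\frac{N_n}{N_\ell},\qquad r_n=\frac{\theta_n}{\theta_\ell}\le1,\qquad \Delta_n=\frac1{N_n\theta_n^2},\qquad
\omega_n=\int_E\min\Big(\frac{g_{Q_n}}{B_n^\alpha},\frac{g_{\bs_n+Q_\ell}}{B_\ell^\alpha}\Big)dm,
\]
and let $\psi(x)=\int_0^1\min(1,x\epsilon^{-\alpha})\,d\epsilon$. As $x\downarrow0$, $\psi(x)$ is of order $x$ if $\alpha<1$, of order $x\log(1/x)$ if $\alpha=1$, and of order $x^{1/\alpha}$ if $\alpha>1$. Our first theorem holds under both hypotheses and for every sample size.

\begin{thm}\label{t:approx}
For every $\X\in\Theta$ and all $y,y',\tau>0$, both
\[
\Big|\PP(U_n\le y,\,V_n\le y')-\exp\big\{-C_\alpha\sigma^\alpha\big(\theta_ny^{-\alpha}+\theta_\ell (y')^{-\alpha}\big)\big\}\Big|
\quad\text{and}\quad
\Big|\PP(T_n\le\tau)-\frac1{1+r_n\tau^{-\alpha}}\Big|
\]
are at most $C\{\psi(\Delta_n)+\psi(\Delta_\ell)+\omega_n\}$. Moreover,
\begin{equation}\label{omega}
\omega_n\le 4^d/\kappa_n+1-r_n .
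\end{equation}
\end{thm}

\begin{cor}\label{c:null}
If $\X\in\Theta_0$, then
\begin{equation}\label{nullrate}
\sup_{\tau>0}\Big|\PP(T_n\le\tau)-\frac1{1+\tau^{-\alpha}}\Big|\le C\Big\{\psi\Big(\frac1{\theta^2N_\ell}\Big)+\frac{N_\ell}{N_n}+1-\frac{\theta}{\theta_\ell}\Big\}.
\end{equation}
For every admissible $\{\ell_n\}$ the right side tends to zero, and $(U_n,V_n)$ converges in law to a pair of independent variables with distribution function $\exp\{-C_\alpha\sigma^\alpha\theta y^{-\alpha}\}$, $y>0$.
\end{cor}

\begin{proof}
Since $\theta_\ell\ge\theta_n\ge\theta>0$, both $\Delta_n$ and $\Delta_\ell$ are at most $1/(\theta^2N_\ell)$, and $r_n\ge\theta/\theta_\ell$. Also $0\le(1+r_nx)^{-1}-(1+x)^{-1}\le1-r_n$ for $x>0$. Now apply Theorem \ref{t:approx}.
\end{proof}

Thus Theorem 2.1 of \cite{BR18} holds for all admissible blocks, separated or not, with an explicit error. Fix $\beta\in(0,1)$ and let $\tau_\beta=(\beta/(1-\beta))^{1/\alpha}$. The \emph{ratio test} rejects $H_0$ when $T_n<\tau_\beta$. For admissible $\{\ell_n\}$, its rejection probability tends to $\beta$ at every point of $\Theta_0$.

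We turn to the alternative. Let $\mu_n$ be the smallest median of $M_n$, and set
\[
R_n=\frac{B_n^\alpha}{\kappa_n\,\mu_\ell^\alpha}.
\]
The next theorem replaces \eqref{BRcond} by an exact condition.

\begin{thm}\label{t:cons}
For every $\X\in\Theta$ we have $R_n\le Cr_n\le CN_\ell\theta_n$ and
\begin{equation}\label{typeII}
\PP\big(T_n>\kappa_n^{-1/\alpha}+\tau\big)\le C\big(R_n^{1-\alpha/2}\tau^{-\alpha}\big)^{1/(2+\alpha)},\qquad\tau>0 .
\end{equation}
If $\X\in\Theta_1$ and $\{\ell_n\}$ is admissible, then
\[
T_n\pto0\quad\Longleftrightarrow\quad R_n\to0 .
\]
If in addition $\alpha<1$, or $B_n\ge cn^\epsilon$ for some $c,\epsilon>0$, these statements are also equivalent to $\theta_n/\theta_{\ell_n}\to0$.
\end{thm}

We now compare ratio tests with all other procedures. A \emph{test} is a sequence of measurable functions $\varphi_n$ with values in $[0,1]$, each depending on finitely many coordinates of the field. The value $\varphi_n(\X)$ is the probability of rejecting $H_0$. The test has \emph{asymptotic level $\beta$} if $\limsup_n\EE\varphi_n(\X)\le\beta$ for each $\X\in\Theta_0$. It is \emph{consistent} against $\X\in\Theta_1$ if $\EE\varphi_n(\X)\to1$. As in \cite{BR18}, both notions are pointwise in $\X$. The following is our main result.

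\begin{thm}\label{t:main}
For any set $\cA\subset\Theta_1$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some test of asymptotic level $\beta$ satisfies $\liminf_n\EE\varphi_n(\X)>\beta$ for every $\X\in\cA$.
\item[(b)] There are positive numbers $a_n\to0$ such that $\sup_n\theta_n(\X)/a_n<\infty$ for every $\X\in\cA$.
\item[(c)] There is an admissible $\{\ell_n\}$ such that $T_n\pto0$ for every $\X\in\cA$ and every choice of $\{\bs_n\}$.
\item[(d)] There is a $\{0,1\}$-valued test, with $\varphi_n$ based on the observations in $Q_n$, that almost surely makes only finitely many errors for every $\X\in\Theta_0\cup\cA$.
\end{enumerate}
Under (b), every admissible sequence with $\ell_n^d\,a_n\to0$ can be used in (c).
\end{thm}

\begin{cor}\label{c:dom}
Let $\{\varphi_n\}$ be any test of asymptotic level $\beta$.
\begin{enumerate}
\item[(i)] There is a mixing field $\X^*\in\Theta_1$ with $\liminf_n\EE\varphi_n(\X^*)\le\beta$.
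\item[(ii)] Some ratio test of asymptotic level $\beta$ is consistent against $\X^*$ and against every $\X\in\Theta_1$ with $\liminf_n\EE\varphi_n(\X)>\beta$.
\end{enumerate}
\end{cor}

\begin{proof}
The set $\cA=\{\X\in\Theta_1:\liminf_n\EE\varphi_n(\X)>\beta\}$ satisfies (a), and hence (b) for some $\{a_n\}$. Example \ref{e:ren} below provides a mixing $\X^*\in\Theta_1$ with $\theta_n(\X^*)/a_n\to\infty$. Then $\X^*\notin\cA$, which is (i). The set $\cA\cup\{\X^*\}$ satisfies (b) with the sequence $a_n+\theta_n(\X^*)$, and (c) gives (ii).
\end{proof}

So no test detects all of $\Theta_1$, and the set of alternatives detected by any test is strictly contained in the set detected by some ratio test.

\begin{remark}
The choice of $\ell_n$ involves a compromise. A smaller second block improves the bound $R_n\le C\theta_n/\theta_\ell$ that controls the power. It worsens the first and last terms of the bound \eqref{nullrate} that controls the level. We do not claim that the exponents in \eqref{nullrate} or \eqref{typeII} are optimal.
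\end{remark}

\begin{remark}
The assumption that $\alpha$ is known cannot be dropped. Let $\alpha<\alpha'<2$, let $\mathbf Y$ be an i.i.d.\ symmetric $\alpha'$-stable field, and let $Z$ be an independent positive strictly $(\alpha/\alpha')$-stable variable. Then $\X=Z^{1/\alpha'}\mathbf Y$ is a stationary $\sas$ field \cite[Section 3.8]{ST94}. Its maxima are of order $n^{d/\alpha'}$, so it lies in $\Theta_1$ and even satisfies \eqref{BRcond}. Given $Z$, however, it is an i.i.d.\ $\alpha'$-stable field. By Fatou's lemma, a test that has asymptotic level $\beta$ for the index $\alpha'$ satisfies $\limsup_n\EE\varphi_n(\X)\le\beta$.
\end{remark}

\section{Some Classes of Alternatives}\label{s:ex}

The first example uses the inequality $B_n\le C\mu_n$, which is part of Lemma \ref{conc}.

\begin{example}\label{e:poly}
Under \eqref{BRcond}, $\mu_n/d_n$ is bounded away from $0$ and $\infty$. Hence $R_n=O\big(n^{-d}d_n^\alpha/(\ell^{-d}d_\ell^\alpha)\big)$. The sequence $n^{-d}d_n^\alpha$ is regularly varying with negative index, so Potter's bounds give $R_n\to0$ for every admissible $\{\ell_n\}$. Thus Theorem \ref{t:cons} contains Theorem 2.2 of \cite{BR18}.

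Now assume only that $\{n^{\eta-d/\alpha}M_n\}$ is tight for some $\eta>0$. Then $\theta_n=O(n^{-\alpha\eta})$, and the ratio test with $\ell_n\sim\log n$ is consistent. Neither regular variation nor a lower bound on the maxima is needed. With $\ell_n\sim\log\log n$, a single test is consistent against all fields for which $\theta_n=O((\log n)^{-\gamma})$ for some $\gamma>0$.
\end{example}

\begin{example}\label{e:ren}
We use the null recurrent Markov chain construction of \cite{RoS96}. Let $1=q_0\ge q_1\ge\cdots>0$, with $q_j\to0$ and $\sum_jq_j=\infty$. Consider the chain on $\{0,1,\dots\}$ that moves from $j$ to $j+1$ with probability $q_{j+1}/q_j$, and otherwise moves to $0$. It is null recurrent with invariant measure $\{q_j\}$. Let $m$ be the product of the corresponding shift invariant measure on two-sided paths $x$ and counting measure on $\Z^{d-1}$. Take
\[
f_\bt(x,\bv)=\mathbf 1\{x_{t_1}=0,\ \bv=(t_2,\dots,t_d)\}.
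\]
Then $\sigma=1$. A path visits $0$ during $[-n,n]$ exactly when $x_n\le2n$, so
\[
\theta_n=\frac{q_0+\dots+q_{2n}}{2n+1}\longrightarrow0,
\]
and $\X\in\Theta_1$. Null recurrence gives $m(f_{\mathbf 0}f_\bt\ne0)\to0$ as $|\bt|\to\infty$. Since the kernels are bounded, the joint characteristic function of the field on two finite sets factorizes in the limit as one of them is shifted to infinity. Hence $\X$ is mixing. We consider three choices of $\{q_j\}$.

(1) Given positive numbers $a_n\to0$, take $q_j=\min\{1,(j+1)^{-1}+\sup_{i\ge j/2}\sqrt{a_i}\}$. Then $\theta_n\ge q_{2n}\ge\min(1,\sqrt{a_n})$, so $\theta_n/a_n\to\infty$. This is the field used in Corollary \ref{c:dom}.

(2) Take $q_j=(\log(e+j))^{-\gamma}$ with $\gamma>0$, so that $\theta_n\sim(\log n)^{-\gamma}$. For $\ell_n=[n^\varrho]$ we have $r_n\to\varrho^\gamma$ and $\Delta_n,\Delta_\ell\to0$. The functions $g_A$ are indicators, so $\omega_n\le B_\ell^\alpha/B_n^\alpha\to0$. By Theorem \ref{t:approx}, the power of the test of \cite{BR18} converges to
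\[
\frac{\beta}{\beta+(1-\beta)\varrho^\gamma}<1 .
\]
For $\gamma=1$ and the values $\beta=0.1$, $\varrho=0.65$ used there, this limit is about $0.146$. With $\ell_n\sim\log\log n$ the limit is $1$.

(3) Polynomial decay of $\theta_n$ is not enough for a block of radius $[n^\varrho]$ either. Let $0<\gamma<\varrho/2$ and $n_i=2^{i!}$. Take $q_j=1$ for $j\le2n_1$, and $q_j=n_i^{-\gamma}$ for $2n_{i-1}<j\le2n_i$, $i\ge2$. Then $\theta_n=O(n^{-\gamma})$. Along $n=n_i$, with $\ell=[n^\varrho]$, we have $\theta_\ell\sim\theta_n\sim n^{-\gamma}$. Thus $r_n\to1$ and $\Delta_n,\Delta_\ell,\omega_n\to0$, and the power tends to $\beta$ along this subsequence.
\end{example}

\section{Proofs of Theorems \ref{t:approx}, \ref{t:cons} and \ref{t:main}}\label{s:proofs}

We begin with the monotonicity of $\theta_n$.

\begin{lem}\label{mono}
For rectangular boxes $H\subset\Z^d$, the ratio $B(H)^\alpha/|H|$ is nonincreasing in each side length of $H$.
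\end{lem}

\begin{proof}
Fix all sides but one. Let $b(k)$ be the value of $B(H)^\alpha$ when the remaining side has $k$ points, with $b(0)=0$. Integrate the inequality $g_{A\cup A'}+g_{A\cap A'}\le g_A+g_{A'}$ for a box and its unit translate in that direction. This gives $b(k+1)+b(k-1)\le2b(k)$. So $b$ is concave, and $b(k)/k$ is nonincreasing.
\end{proof}

Next we recall the Poisson representation of a stable vector; see \cite[Chapter 3]{ST94}. Let $I$ be a finite set containing all blocks under consideration. For $z\in\R^I$ and $A\subset I$ write $\|z\|_A=\max_{\bt\in A}|z(\bt)|$. The L\'evy measure $\nu$ of $(X(\bt))_{\bt\in I}$ is symmetric. For every measurable $h:\R^I\to[0,\infty)$ with $h(cz)=|c|h(z)$, it satisfies
\begin{equation}\label{levy}
\nu(h>u)=C_\alpha u^{-\alpha}\int_Eh\big((f_\bt)_{\bt\in I}\big)^\alpha dm,\qquad u>0.
\end{equation}
In particular $\nu(\|z\|_A>u)=C_\alpha B(A)^\alpha u^{-\alpha}$. We realize $(X(\bt))_{\bt\in I}$ as the sum of the points of a Poisson process $\Pi$ with intensity $\nu$. Sums over symmetric sets are understood as limits in probability of symmetrically truncated sums, and they need no centering.

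Fix a nonempty $A\subset I$, and put $B=B(A)$ and $p=\sigma^\alpha/B^\alpha$. List the points of $\Pi$ with $\|z\|_A>0$ as $J_iw_i$, where $J_1>J_2>\cdots$ and $\|w_i\|_A=1$. Then $J_i=(C_\alpha B^\alpha/\Gamma_i)^{1/\alpha}$, where the $\Gamma_i$ are the arrival times of a unit rate Poisson process. The $w_i$ are i.i.d.\ and symmetric. The sequences $\{\Gamma_i\}$ and $\{w_i\}$ and the points with $\|z\|_A=0$ are independent. By \eqref{levy}, $\EE|w_i(\bt)|^\alpha=p$ for $\bt\in A$.

We call $J_1w_1$ the \emph{leading point} of $A$. Let $\cG$ be the $\sigma$-field generated by $w_1$ and by all points of $\Pi$ other than the leading one. The ratio $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$ and independent of $\cG$. Therefore
\begin{equation}\label{dens}
\text{given $\cG$, the density of $\log J_1$ is at most $\alpha$, and that of $J_1$ is at most $\alpha/J_2$.}
\end{equation}

\subsection{Proof of Theorem \ref{t:approx}}

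The idea of comparing the maximum with the leading point comes from \cite{Sam04}, and $\Delta_n\to0$ is the sufficient condition for a Fr\'echet limit given in \cite[Remark 4.4]{RS08}. We shall bound the error of this comparison by a $\cG$-measurable variable, so that \eqref{dens} can be applied to it. The first lemma is a variant of the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ74}.

\begin{lem}\label{HJ}
Let $(S_v)_{v\ge0}$ be a real symmetric L\'evy process with no Gaussian part. Suppose that its L\'evy measure is carried by $[-1,1]$ and gives mass at most $qy^{-\alpha}$ to $\{|z|>y\}$ for all $y>0$. Then, for $0<\epsilon\le1$,
\[
\PP(|S_1|>\epsilon)\le Cq\epsilon^{-\alpha},\qquad \PP(|S_1|>1+\epsilon)\le Cq^2\epsilon^{-\alpha}.
\]
\end{lem}

\begin{proof}
Let $S^*=\sup_{v\le1}|S_v|$. A jump of absolute size greater than $y$ occurs by time $1$ with probability at most $qy^{-\alpha}$. The other jumps form a martingale whose variance at time $1$ is at most $\int_0^y2u\,qu^{-\alpha}du=Cqy^{2-\alpha}$. Kolmogorov's inequality gives $\PP(S^*\ge y)\le Cqy^{-\alpha}$, and the first claim follows.

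Let $\eta_1\le\eta_2$ be the first passage times of $|S|$ above $\epsilon/2$ and above $1/2$. Suppose that $|S_1|>1+\epsilon$, so that $\eta_2\le1$. If $\eta_1<\eta_2$, then $|S_{\eta_1}|\le1/2$ and hence $|S_1-S_{\eta_1}|>1/2$. If $\eta_1=\eta_2$, then $|S_{\eta_2}|\le\epsilon/2+1$ and hence $|S_1-S_{\eta_2}|>\epsilon/2$. By the strong Markov property,
\[
\PP(|S_1|>1+\epsilon)\le2\,\PP(S^*\ge\epsilon/2)\,\PP(S^*\ge1/2)\le Cq^2\epsilon^{-\alpha}.\qedhere
\]
\end{proof}

\begin{lem}\label{lead}
Let $\Delta=|A|p^2$. There is a $\cG$-measurable random variable $\xi\ge0$ such that
\[
|M(A)/J_1-1|\le\xi,\qquad \EE\min(\xi,1)\le C\psi(\Delta).
\]
Furthermore,
\begin{equation}\label{small}
\PP\big(M(A)\le\epsilon B(A)\big)\le C\epsilon,\qquad\epsilon>0.
\end{equation}
\end{lem}

\begin{proof}
On $A$ write $X=J_1w_1+J_2Y$, where $Y=w_2+S$ and $S=\sum_{i\ge3}(J_i/J_2)w_i$. Let $\bt^*$ be the first point of $A$, in a fixed order, at which $|w_1|=1$. Define
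\[
\xi=\max\big\{\|w_1+Y\|_A-1,\ |Y(\bt^*)|\big\},
\]
which is $\cG$-measurable. The triangle inequality gives
\[
J_1-J_2|Y(\bt^*)|\le M(A)\le(J_1-J_2)+J_2\|w_1+Y\|_A .
\]
Hence $|M(A)-J_1|\le\xi J_2\le\xi J_1$.

Given $\Gamma_2$, the vectors $w_1$, $w_2$ and $S$ are independent, and the summands of $S$ form a Poisson process with intensity $J_2^{-\alpha}\nu$ on $\{0<\|z\|_A<1\}$. So Lemma \ref{HJ} applies conditionally to $S(\bt)$, for each $\bt\in A$, with $q=\Gamma_2p$. Also $\PP(|w_i(\bt)|>y)\le py^{-\alpha}$ by Markov's inequality.

Let $0<\epsilon\le1$ and suppose that $|w_1(\bt)|+|w_2(\bt)|+|S(\bt)|>1+3\epsilon$. Either $|S(\bt)|>1+\epsilon$, or all three terms are at most $1+\epsilon$. In the latter case the largest term exceeds $1/3$ and the second largest exceeds $\epsilon$. Each of the two cases has conditional probability at most $C(1+\Gamma_2)^2p^2\epsilon^{-\alpha}$. Summing over $\bt\in A$ and taking expectations, we get
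\[
\PP(\|w_1+Y\|_A>1+3\epsilon)\le C\Delta\epsilon^{-\alpha}.
\]
Since $\bt^*$ is independent of $Y$, we also have $\PP(|Y(\bt^*)|>2\epsilon)\le Cp\epsilon^{-\alpha}$. Moreover $p\le\Delta$, because $B^\alpha\le|A|\sigma^\alpha$. Thus $\PP(\xi>\epsilon)\le\min(1,C\Delta\epsilon^{-\alpha})$ for $0<\epsilon\le1$. Integration over $\epsilon$ gives the bound on $\EE\min(\xi,1)$.

Finally, $M(A)\ge|J_1w_1(\bt^*)+J_2Y(\bt^*)|$ and $|w_1(\bt^*)|=1$. By \eqref{dens},
\[
\PP(M(A)\le\epsilon B)\le2\epsilon B\alpha\,\EE(1/J_2)=2\epsilon\alpha\, C_\alpha^{-1/\alpha}\,\EE\Gamma_2^{1/\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
Take $A=Q_n$ and $A'=\bs_n+Q_\ell$, and use the same Poisson process for both. Write $M,B,J,\xi,\cG$ for the objects attached to $A$, where $J=J_1$, and use primes for those attached to $A'$. The values of $\Delta$ in Lemma \ref{lead} are $\Delta_n$ and $\Delta_\ell$.

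\emph{Step 1: the two leading points.} We separate the extremal points, in the spirit of \cite{DE12}. Let $K=\{z:\|z\|_A/B>\|z\|_{A'}/B'\}$, $F=g_A/B^\alpha$ and $F'=g_{A'}/(B')^\alpha$. By \eqref{levy}, the leading point of $A$ lies outside $K$ with probability $\int F\mathbf 1\{F\le F'\}dm$. Likewise, the leading point of $A'$ lies in $K$ with probability $\int F'\mathbf 1\{F>F'\}dm$. These two numbers add up to $\omega_n$. In particular, the two leading points coincide with probability at most $\omega_n$.

Let $\tilde J$ be the supremum of $\|z\|_A$ over $\Pi\cap K$, and $\tilde J'$ that of $\|z\|_{A'}$ over $\Pi\setminus K$, with $\sup\emptyset=0$. These variables are independent, and $\PP(J\ne\tilde J)+\PP(J'\ne\tilde J')\le\omega_n$. Hence the law of $(J,J')$ is within $2\omega_n$ of the product of its marginals in total variation.

\emph{Step 2: replacing the maxima by $J$ and $J'$.} By Lemma \ref{lead}, $\PP(\xi>1/2)\le C\psi(\Delta_n)$, and $|\log(M/J)|\le2\xi$ on $\{\xi\le1/2\}$. By \eqref{dens}, every $\cG$-measurable random variable $\zeta$ satisfies
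\begin{equation}\label{anti}
\PP\big(\xi\le1/2,\ |\log J-\zeta|\le4\xi\big)\le8\alpha\,\EE\min(\xi,1)\le C\psi(\Delta_n).
\end{equation}
The same statements hold for $A'$, with $\Delta_\ell$. Taking $\zeta$ constant, we see that the symmetric difference of $\{M\le u\}$ and $\{J\le u\}$ has probability at most $C\psi(\Delta_n)$ for each $u>0$, and similarly for $A'$. Since $\PP(J\le u)=\exp\{-C_\alpha B^\alpha u^{-\alpha}\}$, Step 1 now gives the bound for $(U_n,V_n)$.

For the ratio, put $a=\tau\kappa_n^{1/\alpha}$, so that $\{T_n\le\tau\}=\{M\le aM'\}$. Suppose that $\xi,\xi'\le1/2$, that the leading points are distinct, and that exactly one of the events $\{M\le aM'\}$ and $\{J\le aJ'\}$ occurs. Then
\[
|\log J-\log(aJ')|\le4\max(\xi,\xi').
\]
As the leading points are distinct, $J'$ equals the maximum of $\|z\|_{A'}$ over the points of $\Pi$ other than the leading point of $A$. That maximum is $\cG$-measurable. In the same way, $J$ agrees on this event with a $\cG'$-measurable variable. We apply \eqref{anti} when $\xi\ge\xi'$, and its counterpart for $A'$ when $\xi<\xi'$. This yields
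\[
|\PP(M\le aM')-\PP(J\le aJ')|\le C\{\psi(\Delta_n)+\psi(\Delta_\ell)\}+\omega_n .
\]
The variables $J^{-\alpha}$ and $(J')^{-\alpha}$ are exponential with rates $C_\alpha B_n^\alpha$ and $C_\alpha B_\ell^\alpha$. Under the product law, the event $\{J\le aJ'\}$ therefore has probability
\[
\frac{a^\alpha B_\ell^\alpha}{a^\alpha B_\ell^\alpha+B_n^\alpha}=\frac1{1+r_n\tau^{-\alpha}} .
\]
Together with Step 1, this proves the bound for $T_n$.

\emph{Step 3: proof of \eqref{omega}.} Let $k=\lfloor(2n+1)/(2\ell+1)\rfloor^d\ge2^{-d}\kappa_n$. Choose $\bv_1,\dots,\bv_k\in Q_n$ such that the blocks $\bv_i+Q_\ell$ tile a cube $H\subset Q_n$. Put $F_i=g_{\bv_i+A'}/B_\ell^\alpha$ and $G=g_{Q_{2n}}/B_n^\alpha$.

By \eqref{levy} and stationarity, $\omega_n$ does not change when both blocks are shifted by $\bv_i$. Since $\bv_i+Q_n\subset Q_{2n}$, it follows that $\omega_n\le\int\min(G,F_i)\,dm$ for each $i$. Bounding the term with the largest $F_i$ by $G$, and every other term by $F_i$, we have pointwise
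\[
\sum_i\min(G,F_i)\le G+\sum_iF_i-\max_iF_i .
\]
Here $\int F_i\,dm=1$. Lemma \ref{mono} gives $\int G\,dm\le N_{2n}/N_n\le2^d$ and $\int\max_iF_i\,dm=B(H)^\alpha/B_\ell^\alpha\ge kr_n$. Therefore $k\omega_n\le2^d+k-kr_n$, which implies \eqref{omega}.
\end{proof}

\subsection{Proof of Theorem \ref{t:cons}}

Under the alternative, $M_n/B_n$ need not be close to a Fr\'echet variable, so we use concentration instead. The truncation argument below follows \cite{HM04}, and a sharper form of the last inequality is known \cite{LRZ92}. We include the short proof.

\begin{lem}\label{conc}
For $u>0$, let $X^{A,u}$ be the sum of the restrictions to $A$ of the points of $\Pi$ with $\|z\|_A\le u$. Then
\begin{equation}\label{var}
\operatorname{Var}\|X^{A,u}\|_A\le CB(A)^\alpha u^{2-\alpha}.
\end{equation}
If $\mu$ is a median of $M(A)$, then $B(A)\le C\mu$ and, for all $y,\epsilon>0$,
\begin{equation}\label{med}
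\PP(|M(A)-\mu|>y)\le C\big(B(A)/y\big)^\alpha,\qquad \PP(M(A)\le\epsilon\mu)\le C\epsilon^{\alpha/(1+\alpha)} .
\end{equation}
\end{lem}

\begin{proof}
Write $B=B(A)$ and $M=M(A)$. The Poincar\'e inequality \cite[Theorem 18.7]{LP17} states that
\[
\operatorname{Var}\Phi(\Pi)\le\int\EE\big(\Phi(\Pi+\delta_z)-\Phi(\Pi)\big)^2\nu(dz)
\]
for square integrable $\Phi(\Pi)$. Apply it to the $\|\cdot\|_A$-norm of the sum of the points with $u_0<\|z\|_A\le u$. The right side is at most $\int_{\|z\|_A\le u}\|z\|_A^2\,\nu(dz)\le CB^\alpha u^{2-\alpha}$. As $u_0\downarrow0$ these sums, restricted to $A$, converge in $L^2$ to $X^{A,u}$. This proves \eqref{var}.

By \eqref{small}, $1/2\le\PP(M\le\mu)\le C\mu/B$, so $B\le C\mu$.

Next, $M=\|X^{A,y}\|_A$ outside an event of probability at most $C_\alpha(B/y)^\alpha$. With $e=\EE\|X^{A,y}\|_A$, Chebyshev's inequality gives $\PP(|M-e|>y/2)\le C(B/y)^\alpha$. If this bound is less than $1/2$, then $|\mu-e|\le y/2$ and the first inequality in \eqref{med} follows. Otherwise that inequality is trivial after doubling $C$.

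For the second inequality we may assume $\epsilon<1/2$. By \eqref{small} and the first inequality,
\[
\PP(M\le\epsilon\mu)\le C\min\{\epsilon\mu/B,\ (B/\mu)^\alpha\}\le C\epsilon^{\alpha/(1+\alpha)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cons}]
The inequalities $R_n\le Cr_n\le CN_\ell\theta_n$ follow from $B_\ell\le C\mu_\ell$ and \eqref{theta}.

Put $L=\kappa_n^{1/\alpha}\mu_\ell$, so that $B_n^\alpha=R_nL^\alpha$ and $\kappa_nB_\ell^\alpha\le CL^\alpha$. Let $A_0=\bs_n+Q_\ell$. Cover $Q_n$ by $k\le2^d\kappa_n$ translates $A_1,\dots,A_k\subset Q_n$ of $Q_\ell$, allowing overlaps.

Fix $u,\epsilon>0$. Outside an event of probability at most $2C_\alpha B_n^\alpha u^{-\alpha}$, no point of $\Pi$ has $\|z\|_{Q_n\cup A_0}>u$. In that case $M(A_i)=\|X^{A_i,u}\|_{A_i}$ for all $0\le i\le k$. By stationarity, the $k+1$ variables $\|X^{A_i,u}\|_{A_i}$ have a common mean. By \eqref{var}, the probability that at least one of them differs from this mean by more than $\epsilon L$ is at most $C\kappa_nB_\ell^\alpha u^{2-\alpha}(\epsilon L)^{-2}$. Hence
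\[
\PP\big(M_n>M(A_0)+2\epsilon L\big)\le CR_n(u/L)^{-\alpha}+C\epsilon^{-2}(u/L)^{2-\alpha}.
\]
With $u=\epsilon L\sqrt{R_n}$, the right side becomes $CR_n^{1-\alpha/2}\epsilon^{-\alpha}$.

If $M_n\le M(A_0)+2\epsilon L$, then $T_n\le\kappa_n^{-1/\alpha}+2\epsilon\mu_\ell/M(A_0)$. Put $x=R_n^{1-\alpha/2}\tau^{-\alpha}$. By \eqref{med},
\[
\PP(T_n>\kappa_n^{-1/\alpha}+\tau)\le Cx(\epsilon/\tau)^{-\alpha}+C(\epsilon/\tau)^{\alpha/(1+\alpha)}.
\]
Choosing $(\epsilon/\tau)^\alpha=x^{(1+\alpha)/(2+\alpha)}$ proves \eqref{typeII}.

For admissible $\{\ell_n\}$ we have $\kappa_n\to\infty$, so $R_n\to0$ implies $T_n\pto0$. Conversely,
\[
R_n^{1/\alpha}=T_n\cdot\frac{B_n}{M_n}\cdot\frac{M(A_0)}{\mu_\ell}.
\]
The last two factors are tight, by \eqref{small} and Lemma \ref{conc}. So $T_n\pto0$ forces the deterministic sequence $R_n$ to tend to zero.

Under either additional assumption, \eqref{tight} shows that $\mu_n/B_n$ is bounded. Then $R_n/r_n=(B_\ell/\mu_\ell)^\alpha$ is bounded away from $0$ and $\infty$, which gives the last claim.
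\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Tests are only assumed to be measurable, and a conservative field may have singular finite dimensional laws. A power function therefore need not be continuous under weak convergence. The next lemma shows that it is continuous at every point of $\Theta_0$, which is all we need.

\begin{lem}\label{cont}
Suppose that $\X_j\in\Theta$ converges in law to $\X\in\Theta$. Then $\theta_n(\X_j)\to\theta_n(\X)$ for every $n$. If $\X\in\Theta_0$, then the finite dimensional laws of $\X_j$ converge to those of $\X$ in total variation.
\end{lem}

\begin{proof}
When infinitely divisible laws converge weakly, the integrals against their L\'evy measures of bounded continuous functions vanishing near the origin converge \cite[Theorem 8.7]{Sat99}. By \eqref{levy}, the set $\{\|z\|_A>1\}$ has L\'evy measure $C_\alpha B(A)^\alpha$, and its boundary is null. Hence $B(A)$ converges for each finite $A$. Taking $A=Q_n$ and $A=\{\mathbf 0\}$ gives the first claim.

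Let $\X\in\Theta_0$ and let $D$ be finite. Write the characteristic functions of $\X$ and $\X_j$ on $D$ as $e^{-\chi(a)}$ and $e^{-\chi_j(a)}$, $a\in\R^D$. We claim that $\chi(a)>0$ for $a\ne0$.

Suppose that $a\ne0$ and $\chi(a)=0$. Since $\X^{\mathcal C}$ and $\X^{\mathcal D}$ are independent, \eqref{mma} gives $\sum_{\bt\in D}a_\bt h(v,\bs+\bt)=0$ for all $\bs$ and almost every $v$. For almost every $v$ we have $h(v,\cdot)\in\ell^\alpha(\Z^d)\subset\ell^2(\Z^d)$. Taking Fourier transforms, we find that the product of the transform of $h(v,\cdot)$ with a nonzero trigonometric polynomial vanishes almost everywhere. The zeros of such a polynomial form a Lebesgue null set, so $h(v,\cdot)=0$. This contradicts $\X^{\mathcal D}\ne0$ and proves the claim.

Characteristic functions converge uniformly on compact sets, and $\chi_j$ and $\chi$ are continuous and homogeneous of degree $\alpha$. By the claim, there is $c>0$ such that $\chi(a)\ge c|a|^\alpha$ and $\chi_j(a)\ge c|a|^\alpha$ for all $a$ and all large $j$. By Fourier inversion and dominated convergence, the laws on $D$ have densities for large $j$, and these converge pointwise to the density of the limit. Scheff\'e's lemma completes the proof.
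\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{(a) implies (b).} For $k\ge1$ let
\[
\cA_k=\big\{\X\in\cA:\ 1/k\le\sigma\le k,\ \ \EE\varphi_n(\X)\ge\beta+1/k\text{ for all }n\ge k\big\}.
\]
Then $\cA=\bigcup_k\cA_k$. Put $e_k(n)=\sup_{\X\in\cA_k}\theta_n(\X)\le1$, with $\sup\emptyset=0$. This is nonincreasing in $n$, and we claim that it tends to zero for each $k$.

If not, there are $k$, $\delta>0$ and fields $\X_j\in\cA_k$ with $\theta_j(\X_j)\ge\delta$ for all $j$. Their scales are bounded, so their laws are tight on $\R^{\Z^d}$. Pass to a subsequence that converges in law to a field $\X$. This field is stationary. Its finite linear combinations are weak limits of $\sas$ variables and hence are $\sas$, and the scale of $X(\mathbf 0)$ is at least $1/k$. Thus $\X\in\Theta$.

For $j\ge n$, Lemma \ref{mono} gives $\theta_n(\X_j)\ge\delta$. By Lemma \ref{cont}, $\theta_n(\X)\ge\delta$ for all $n$, so $\X\in\Theta_0$ by \eqref{dich}. The second part of Lemma \ref{cont} now gives
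\[
\EE\varphi_n(\X)=\lim_j\EE\varphi_n(\X_j)\ge\beta+1/k\qquad\text{for all }n\ge k .
\]
This contradicts the level of the test and proves the claim.

By dominated convergence, $a_n=n^{-1}+\sum_k2^{-k}e_k(n)$ tends to zero. On $\cA_k$ we have $\theta_n\le2^ka_n$, so (b) holds.

\emph{(b) implies (c).} Admissible sequences with $\ell_n^da_n\to0$ exist; one is $\ell_n=\max\{1,\lfloor\min(n^{1/2},a_n^{-1/(2d)})\rfloor\}$. Take any such sequence and put $\rho_n=N_{\ell_n}a_n\to0$. By Theorem \ref{t:cons}, each $\X\in\cA$ has $R_n=O(\rho_n)$, and hence $T_n\pto0$.

\emph{(b) implies (d).} Keep $\ell_n$ and $\rho_n$ as above and let $\bs_n=\mathbf 0$. Choose $n_1<n_2<\cdots$ such that
\[
\kappa_{n_j}^{-1/\alpha}\le4^{-j},\qquad\big(\rho_{n_j}^{1-\alpha/2}4^{j\alpha}\big)^{1/(2+\alpha)}\le2^{-j}.
\]
For $n_j\le n<n_{j+1}$, reject $H_0$ exactly when $T_{n_j}\le2\cdot4^{-j}$. For $n<n_1$, accept.

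If $\X\in\cA$, then \eqref{typeII} shows that the $j$th decision is wrong with probability $O(2^{-j})$. If $\X\in\Theta_0$, a wrong $j$th decision requires $U_{n_j}\le2^{1-j}$ or $V_{n_j}>2^j$. By \eqref{small}, the first event has probability at most $C2^{-j}/(\sigma\theta^{1/\alpha})$. By a union bound and the inequality $\PP(|X(\mathbf 0)|>y)\le C\sigma^\alpha y^{-\alpha}$, the second has probability at most $C\sigma^\alpha2^{-j\alpha}$. In both cases the Borel--Cantelli lemma shows that only finitely many errors occur.

Finally, (c) implies (a) by Corollary \ref{c:null}, and (d) implies (a) by bounded convergence.
\end{proof}

\end{document}
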